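\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Sharp Error Rates in Feedforward Networks\\ with Broadcast Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes decide one after another between two hypotheses. Node $k$ applies the Bayesian likelihood ratio test to its own measurement and to the last $m_k$ broadcasts, which have been erased or flipped at random. We determine how fast its error probability decays. Suppose that the measurements have polynomial tails with exponent $\alpha$. Under flipping with a fixed probability and a growing sliding window, the error probability lies between constant multiples of $(m_k\log^2(ek/m_k))^{-1/(2\alpha)}$ and $m_k^{-1/(2\alpha)}$. With full memory we find its exact asymptotics, including the constant, even when the flipping probabilities tend to $1/2$. For $\alpha=1$ and fixed noise the true order is $k^{-1/2}$; the earlier result was the lower bound $\Omega(k^{-2})$. Under erasure the order is $k^{-1/\alpha}$. Logarithmic memory attains the full-memory rate under erasure, whereas linear memory is necessary under flipping. The bounds extend to general tails, and they match up to constants for Gaussian measurements with polynomially growing memory.
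\end{abstract}

\section{Introduction}
Nodes $1,2,\ldots$ take turns guessing which of two hypotheses, $H_0$ or $H_1$, is true. Node $k$ holds a private signal and hears the broadcasts of the $m_k$ nodes just before it. It announces the decision $d_k$ that is most likely to be correct. This is the \emph{myopic} strategy. The announcement may be erased or flipped, and all listeners receive the same corrupted version. The model is due to Zhang, Chong, Pezeshki, and Moran~\cite{ZCPM}. We ask how the error probability $\PP_e^k$ of node $k$ depends on the memory sizes, the channels, and the signals.

In a sensor network, the answer tells a designer how many past messages each sensor must store. In social learning, it tells us how long a population remains mistaken when its records are unreliable. Think of buyers who read only the latest reviews of a product. Once opinion has settled, a wrong consensus is corrected through rare dissent. If some reviews are lost, a surviving dissent is still convincing. If some reviews are misreported, true dissent has to be detected against a background of false dissent. We quantify the difference.

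\subsection{Related Work}
With perfect broadcasts and unbounded likelihood ratios, myopic nodes learn the truth. Smith and S{\o}rensen~\cite{SS} prove this for full memory. Acemoglu \emph{et al.}~\cite{ADLO} treat general networks through the \emph{improvement principle}: a node can copy a predecessor and then do strictly better by using its own signal. Lobel \emph{et al.}~\cite{LADO} turn this principle into polynomial rates for the tandem network. The speed of noiseless learning with full memory is studied in~\cite{HMT,RV}. Vives~\cite{Vives} shows that observation noise slows learning in a Gaussian model with continuous actions. Le \emph{et al.}~\cite{LSB} study flipped decisions with bounded signals.

The closest rate results are those of Zhang \emph{et al.}~\cite{ZCPM}. We express them through the tail exponent $\alpha$ defined in Section~II. For erasure and $m_k=\Theta(k^\sigma)$, they obtain the rate $k^{-\min(\sigma,1/2)}$ when $\alpha=1$, by embedding a tandem network. For full memory and flipping probabilities $q_k$ bounded away from $1/2$, they prove that $\PP_e^k\to0$ and $\PP_e^k=\Omega(k^{-1-1/\alpha})$, with no quantitative upper bound. For $q_k\to1/2$ they give lower bounds and a necessary condition for learning. They leave open the case of flipping with growing but incomplete memory.

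Recently, Zhao~\cite{Zhao} characterized when learning occurs if the noise is drawn afresh for each listener. His Hellinger criterion covers growing windows, and it already separates erasure from flipping. Our condition $W_k\to\infty$ below is its counterpart for broadcast noise. Zhao's characterization is qualitative, and our concern is the rate.

\subsection{Contributions}
For polynomial tails, our results are as follows.
\begin{itemize}
\item[1)] \emph{Random erasure.} For a fixed erasure probability, $\PP_e^k=\Theta(k^{-1/\alpha})$ as soon as $m_k\ge C\log k$ (Theorem~\ref{th:era}).
\item[2)] \emph{Random flipping, general memory.} Our main result, Theorem~\ref{th:main}, bounds $\PP_e^k$ from both sides for arbitrary sliding windows and arbitrary flipping probabilities bounded away from $0$. For fixed noise and $m_k=\Theta(k^\sigma)$, it gives the exact error exponent $\sigma/(2\alpha)$.
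\item[3)] \emph{Random flipping, full memory.} We find the leading constant of $\PP_e^k$ (Theorem~\ref{th:exact}). We also show that wrong decisions recur forever when $\alpha\ge1$, and that this threshold is sharp (Theorem~\ref{th:herd}).
\end{itemize}

The main difficulty is that beliefs formed from a sliding window are not a martingale. For the upper bound we follow an observer who starts listening at the beginning of the window. For the lower bound we adapt the forward--backward martingale crossing estimate of Lyons and Zheng~\cite{LZ}. Hearing a new broadcast is a forward martingale step, and forgetting an old one is a backward martingale step.

\section{Preliminaries}
Let $\theta\in\{0,1\}$ index the true hypothesis, with priors $\pi_0,\pi_1>0$. We write $\PP_j,\EE_j$ for probability and expectation given $\theta=j$. We use the following assumptions and notation.
\begin{enumerate}
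\item Given $\theta$, the private signals are independent and identically distributed, and their two laws are equivalent. Their likelihood ratios $L_k$, of $H_1$ to $H_0$, are copies of a variable $L$. We assume that $L$ has no atoms, and that its essential infimum and supremum are $0$ and $\infty$.

\item The corrupted decision is $\hat d_k$. Channel failures are independent of each other, of $\theta$, and of the signals, and their probabilities are known. Put $\underline k=k-m_k\ge1$. Node $k$ sees $D_k=(\hat d_{\underline k},\ldots,\hat d_{k-1})$. We assume that the window \emph{slides}: $m_{k+1}\le m_k+1$, so that $\underline k$ is nondecreasing. \emph{Full memory} means $m_k=k-1$.

\item The public belief is $b_k=\PP(\theta=1\mid D_k)$, and the public odds are $\ell_k=b_k/(1-b_k)$. Node $k$ decides $d_k=1$ if and only if $\ell_kL_k>1$. We put $\PP_e^k=\PP(d_k\ne\theta)$.

\item The \emph{tail functions} are
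\[
g_0(x)=\PP_1(L>1/x),\qquad g_1(x)=\PP_0(L<x),\qquad g=\min(g_0,g_1).
\]
We assume that, for some $\Lambda\ge2$,
\begin{equation}\label{eq:T}
g_j(x/\Lambda)\le g_j(x)/2\qquad(0<x\le1,\ j=0,1).
\end{equation}
Let $u_j(p)=\inf\{x\in(0,1]:g_j(x)\ge p\}$, with $\inf\emptyset=1$, and let $u=\max(u_0,u_1)$. By continuity, $g_j(u_j(p))\le p$, and $g(u(p))=p$ when $p\le g(1)$. Condition~\eqref{eq:T} gives $u(2p)\le\Lambda u(p)$. Hence
\begin{equation}\label{eq:dbl}
u(Kp)\le\Lambda K^{\log_2\Lambda}u(p)\qquad(K\ge1).
\end{equation}

\item The tails are \emph{polynomial} if $g_j(x)\sim A_jx^{\alpha_j}$ as $x\to0$, with $A_j,\alpha_j>0$. Then~\eqref{eq:T} holds and $u(p)=\Theta(p^{1/\alpha})$, where $\alpha=\max(\alpha_0,\alpha_1)$. The exponents $\beta,\bar\beta\ge0$ of~\cite{ZCPM} are $\alpha_0-1$ and $\alpha_1-1$. \emph{Gaussian} signals, with law $N(\theta\mu,1)$ and $\mu>0$, also satisfy~\eqref{eq:T}. For them $u(p)=\Theta(\exp(-\mu\sqrt{2\log(1/p)}))$.

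\item The \emph{quality} $\Delta_k$ of the $k$th channel is the delivery probability in the case of erasure. For flipping with probability $q_k$ it is
\[
\Delta_k=\frac{(1-2q_k)^2}{q_k(1-q_k)}.
\]
The total quality, the window quality, and its running maximum are
\[
S_k=1+\sum_{i<k}\Delta_i,\qquad W_k=1+\sum_{i=\underline k}^{k-1}\Delta_i,\qquad M_k=\max_{t\le k}W_t.
\]
\end{enumerate}

The letters $c,C$ denote positive constants that may change from line to line. Put $w(b)=\min(b,1-b)$. The least error probability attainable from prior $b$ and one private signal is the concave function $R(b)=\EE_0\min(bL,1-b)$.

\begin{lemma}\label{le:R}
With $w=w(b)$, we have $cw\le R(b)\le w\,(1-g(w/2)/2)$. Moreover, $R(b)/w\to1$ as $w\to0$.
\end{lemma}
\begin{IEEEproof}
By symmetry, let $b\le1/2$ and $\ell=b/(1-b)\in[b,1]$. Then $R(b)=b\,\EE_1\min(1,1/(\ell L))$. The minimum is at least $\min(1,1/L)$ and tends to $1$ as $b\to0$. It is at most $1/2$ on $\{L>2/b\}$, which has $\PP_1$-probability $g_0(b/2)$.
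\end{IEEEproof}

Since $\PP_e^k=\EE R(b_k)$ and $\EE w(b_k)=\pi_0\EE_0\min(\ell_k,1)$, we obtain
\begin{equation}\label{eq:pe}
c\,\EE_0\min(\ell_k,1)\le\PP_e^k\le\EE w(b_k).
\end{equation}

Let $D_t^+=(D_t,\hat d_t)$, and let $\ell_t^+$ be the odds given $D_t^+$. Because the window slides, $D_{t+1}$ is a function of $D_t^+$. Under each $\PP_j$, the sequence $D_1,D_1^+,D_2,D_2^+,\ldots$ is therefore a Markov chain. Also,
\begin{equation}\label{eq:fb}
\ell_t=\EE_0[\ell_t^+\mid D_t],\qquad \ell_{t+1}=\EE_0[\ell_t^+\mid D_{t+1}],
\end{equation}
and the reciprocal odds satisfy the same identities under $\PP_1$. For concave $f$, define
\[
G_t(f)=\EE_0f(\ell_t)-\EE_0f(\ell_t^+),\qquad
\tilde G_t(f)=\EE_0f(\ell_{t+1})-\EE_0f(\ell_t^+).
\]
These measure what is learned and what is forgotten at stage $t$. Both are nonnegative by Jensen's inequality, and
\begin{equation}\label{eq:bal}
\EE_0f(\ell_k)-\EE_0f(\ell_T)=\sum_{t=T}^{k-1}\bigl(\tilde G_t(f)-G_t(f)\bigr).
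\end{equation}

\section{Random Erasure}
In this section $d_k$ is delivered with probability $\Delta_k$ and erased otherwise. The upper bound below applies the improvement principle of~\cite{ADLO,LADO} to the last delivered decision. Put $\lambda=1+\log_2\Lambda$.

\begin{Theorem}\label{th:era}
For all memory sizes, $\PP_e^k\ge c\,u(1/S_k)$. Suppose in addition that $W_k\ge\lambda\log S_k$ for all large $k$. Then $\PP_e^k=\Theta(u(1/S_k))$.
\end{Theorem}
\begin{IEEEproof}
We begin with the lower bound. We have $\ell_t^+<\ell_t$ only if a $0$ is delivered, and in that case
\[
\ell_t^+=\ell_t\,\frac{1-g_0(\ell_t)}{\PP_0(L\le1/\ell_t)}=\ell_t\,\EE_0[L\mid L\le1/\ell_t].
\]
The function $y\mapsto\EE_0[L\mid L\le y]$ is nondecreasing. By~\eqref{eq:T}, it is at least $y/(2\Lambda)$ for $y\le1$. Hence we always have
\[
\ell_t^+\ge\min(\ell_t,1)/(2\Lambda)\quad\text{and}\quad \ell_t^+\ge\ell_t(1-g_0(\ell_t)).
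\]
Take $p=1/(4\Lambda S_k)$, $x=\pi_1u_0(p)$, and $f(\ell)=\min(\ell,x/(2\Lambda))$. If $\ell_t\ge x$, then $f(\ell_t^+)=f(\ell_t)$. If $\ell_t<x$, then $f$ falls by at most $xp$, and only on delivery. Thus $G_t(f)\le\Delta_txp$. Since $\ell_1\ge x$, \eqref{eq:bal} gives $\EE_0f(\ell_k)\ge x/(4\Lambda)$. By~\eqref{eq:pe}, $\PP_e^k\ge c\,u_0(p)$. Exchanging the hypotheses and using~\eqref{eq:dbl} proves the lower bound.

For the upper bound we may assume that $S_k\to\infty$. Let $Z_k$ be the last decision delivered before stage $k$, or $0$ if there is none. Put $v_k=\PP(Z_k\ne\theta)$, so that
\[
v_{k+1}=(1-\Delta_k)v_k+\Delta_k\PP_e^k.
\]
Node $k$ knows $Z_k$ unless its whole window is erased, which has probability at most $e^{1-W_k}$. The variable $w=w(\PP(\theta=1\mid Z_k))$ has mean at most $v_k$. It also satisfies $wg(w/2)\ge(w-a)g(a/2)$ for every $a>0$. Comparing $d_k$ with the best test based on $(Z_k,L_k)$, we get from Lemma~\ref{le:R}
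\begin{equation}\label{eq:imp}
\PP_e^k\le v_k-\tfrac12g(a/2)(v_k-a)+e^{1-W_k}.
\end{equation}
Write $U_k=u(1/S_k)$ and choose $a=2u(2\lambda/S_{k+1})$. For large $k$ we have $g(a/2)=2\lambda/S_{k+1}$. By~\eqref{eq:dbl}, $a\le CU_k$ and $e^{-W_k}\le S_k^{-\lambda}\le CU_k/S_k$. Therefore
\[
v_{k+1}\le\Bigl(1-\frac{\lambda\Delta_k}{S_{k+1}}\Bigr)v_k+\frac{C\Delta_kU_k}{S_k}
\le\Bigl(\frac{S_k}{S_{k+1}}\Bigr)^{\lambda}v_k+\frac{C\Delta_kU_k}{S_k}.
\]
Multiply by $S_{k+1}^\lambda\le(2S_k)^\lambda$ and sum. By~\eqref{eq:dbl}, $S_i^{\lambda-1}U_i\le\Lambda S_k^{\lambda-1}U_k$ for $i\le k$, so
\[
S_k^\lambda v_k\le C+C\sum_{i<k}\Delta_iS_i^{\lambda-1}U_i\le CS_k^\lambda U_k.
\]
Now~\eqref{eq:imp} gives $\PP_e^k=O(U_k)$.
\end{IEEEproof}

\begin{Cor}
Suppose that the erasure probability is a constant $\epsilon\in(0,1)$ and the tails are polynomial. Then there is a $C$ such that $\PP_e^k=\Theta(k^{-1/\alpha})$ whenever $m_k\ge C\log k$ for all large $k$.
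\end{Cor}

Logarithmic memory is also necessary for a polynomial rate. As observed in~\cite{ZCPM}, the whole window may be erased, so $\PP_e^k\ge\epsilon^{m_k}R(\pi_1)$.

\section{Random Flipping}
From now on $d_k$ is flipped with probability $q_k\in[q_*,1/2]$, where $q_*>0$ is fixed. In particular, $\Delta_k\le2/q_*$.

We first record the effect of one broadcast. Let $\mathcal G$ be generated by some of the broadcasts before stage $t$. Put $p_j=\PP_j(d_t=1\mid\mathcal G)$ and $\hat p_j=q_t+(1-2q_t)p_j\in[q_t,1-q_t]$. Hearing $\hat d_t$ multiplies the odds given $\mathcal G$ by a factor $r$, equal to $\hat p_1/\hat p_0$ or $(1-\hat p_1)/(1-\hat p_0)$. Thus $\EE_0[r\mid\mathcal G]=1$, and
\begin{gather}
q_*\le r\le1/q_*,\qquad |r-1|\le|p_1-p_0|/q_*,\label{eq:r1}\\
\EE_0[(r-1)^2\mid\mathcal G]=\frac{(1-2q_t)^2(p_1-p_0)^2}{\hat p_0(1-\hat p_0)}\le\Delta_t(p_1-p_0)^2.\label{eq:r2}
\end{gather}
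When $\mathcal G=\sigma(D_t)$, we have $r=\ell_t^+/\ell_t$ and
\begin{equation}\label{eq:p}
p_1=g_0(\ell_t),\qquad 0\le p_0\le\min(1,\ell_t)\,p_1.
\end{equation}

\subsection{General Memory}
\begin{Theorem}\label{th:main}
Suppose that $q_*\le q_k\le1/2$ for all $k$. Then, for every $k$,
\[
c\,u\!\left(\frac1{\sqrt{M_k}\,\log(eS_k/M_k)}\right)\le\PP_e^k\le C\,u\!\left(\frac1{\sqrt{W_k}}\right).
\]
The constants depend only on $q_*$, the law of $L$, and the priors. The upper bound also holds for $\EE w(b_k)$, with $C$ independent of the priors.
\end{Theorem}

\subsubsection{Upper bound}
Fix $k$, and consider an observer who starts listening at stage $\underline k$. For $\underline k\le t\le k$, put
\[
\mathcal G_t=\sigma(\hat d_{\underline k},\ldots,\hat d_{t-1}),\qquad \tilde b_t=\PP(\theta=1\mid\mathcal G_t),\qquad w_t=w(\tilde b_t).
\]
Then $\tilde b_t$ is a martingale under $\PP$, the mean $\EE w_t$ is nonincreasing, and $\tilde b_k=b_k$. Every node in the window knows at least as much as the observer. This forces its decision to be informative to the observer.

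\begin{lemma}\label{le:occ}
For $\underline k\le s<n\le k$ and $0<y<1/2$,
\[
\sum_{t=s}^{n-1}\Delta_t\,\EE[w_t;\,y<w_t\le2y]\le\frac{C\,\EE w_s}{g(y/2)^2},
\]
where $C$ depends only on $q_*$.
\end{lemma}
\begin{IEEEproof}
Take $\mathcal G=\mathcal G_t\subset\sigma(D_t)$. Optimality of $d_t$ gives
\[
w_t(1-p_1+p_0)\le\PP(d_t\ne\theta\mid\mathcal G_t)\le R(\tilde b_t).
\]
By Lemma~\ref{le:R}, $p_1-p_0\ge g(w_t/2)/2$. With $\hat p=\PP(\hat d_t=1\mid\mathcal G_t)$, Bayes' rule then yields
\[
\operatorname{Var}(\tilde b_{t+1}\mid\mathcal G_t)=\frac{\tilde b_t^2(1-\tilde b_t)^2(\hat p_1-\hat p_0)^2}{\hat p(1-\hat p)}\ge c\,\Delta_tw_t^2\,g(w_t/2)^2.
\]
Let $f\in C^1[0,1]$ vanish at $0$ and $1$, with $f''=-1/y$ on $\{b:q_*y\le w(b)\le2y/q_*\}$ and $f''=0$ elsewhere. Then $f$ is concave and $0\le f\le2w/q_*$.

In one step, $\tilde b_t$ and $1-\tilde b_t$ each change by a factor in $[q_*,1/q_*]$. So, if $y<w_t\le2y$, then $f''=-1/y$ on the whole segment from $\tilde b_t$ to $\tilde b_{t+1}$. On that event the conditional mean of $f(\tilde b_t)-f(\tilde b_{t+1})$ is at least $c\Delta_tw_tg(y/2)^2$. Elsewhere it is nonnegative. Take expectations and sum over $t$.
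\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:main}]
Sum Lemma~\ref{le:occ} over the values $y=a,2a,4a,\ldots$ below $1/2$. By~\eqref{eq:T}, the sum of $g(y/2)^{-2}$ is at most $Cg(a/2)^{-2}$. Since $\EE[w_t;w_t>a]\ge\EE w_n-a$, we get
\[
(\EE w_n-a)\sum_{t=s}^{n-1}\Delta_t\le C_1\,\EE w_s/g(a/2)^2.
\]
Hence $\EE w_s\le4a$ implies $\EE w_n\le2a$ once the sum on the left reaches $4C_1/g(a/2)^2$. At the first such $n$, the sum exceeds this value by at most $2/q_*$.

Apply this successively with $a=1/8,1/16,\ldots$, and add the costs using~\eqref{eq:T}. We find that $\EE w_k\le2a$ for every power of two $a\le1/8$ with $W_k\ge C_2/g(a/2)^2$. Let $a$ be the least power of two with $a\ge2u(\sqrt{C_2/W_k})$. Either it satisfies these conditions, or $\EE w_k\le1/2\le4a$. Now use~\eqref{eq:dbl} and~\eqref{eq:pe}. No constant in this argument involves the priors.
\end{IEEEproof}

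\begin{rem}
This proof uses only that the nodes $s,\ldots,k$ all hear back to a common stage $s$, with $W_k$ replaced by $1+\sum_{i=s}^{k-1}\Delta_i$. So if $q_k$ is also bounded away from $1/2$, then $m_k\to\infty$ implies $\PP_e^k\to0$ even when the window does not slide.
\end{rem}

\subsubsection{Lower bound}
A \emph{crossing} of $[a,a+\eta]$ is a time interval with $\ell_t\le a$ at one end and $\ell_t\ge a+\eta$ at the other, in either order. The next lemma bounds the number of crossings by what is learned and forgotten at that level. Let $f_{a,\eta}$ be the concave function with $f_{a,\eta}(0)=0$ whose derivative is $1$ on $[0,a]$, is $0$ on $[a+\eta,\infty)$, and is linear in between.

\begin{lemma}\label{le:cross}
Suppose that $0<\eta\le a$. Let $N$ be the largest number of crossings of $[a,a+\eta]$ in $[T,k]$ with disjoint interiors. Then
\[
\EE_0N+\frac{\EE_1N}{a}\le\frac C\eta\sum_{t=T}^{k-1}\bigl(G_t(f_{a,\eta})+\tilde G_t(f_{a,\eta})\bigr).
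\]
\end{lemma}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

Conversely, the odds are unlikely to lie well above their truncated mean unless a crossing occurred within the current window. The reason is that a window produced by confident nodes is almost pure channel noise.

\begin{lemma}\label{le:forget}
There is a $c_0>0$, depending only on $q_*$, with the following property. Suppose that $x\le a<a+\eta\le2x$, $g_0(2x)\le p$, $W_t\le M$, $p^2M\le c_0$, and $\EE_0\min(\ell_{\underline t},x)\le x/32$. Let $\mathcal C_t$ be the event that $[\underline t,t]$ contains a crossing of $[a,a+\eta]$. Then
\[
\PP_0(x\le\ell_t\le a)\le C\Bigl(\PP_0(\mathcal C_t)+\frac{\PP_1(\mathcal C_t)}x+e^{-c/(p^2M)}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

We apply the two lemmas alternately along a ladder of levels.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:main}]
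Write $M=M_k$ and $S=S_k\ge M$. Let $\delta>0$ be a small constant; the constants $c,C$ below do not depend on it until it is fixed. Put
\[
n=\lceil\log_2(2S/M)\rceil,\qquad p=\frac{\delta}{n\sqrt M},\qquad x=\frac{\pi_1q_*u_0(p)}2,\qquad \eta=\frac{x}{2n+4}.
\]
Then $g_0(2x/q_*)\le p$, $x\le\ell_1$, and $2x\le1$. Define the levels $a_j=x+(2j+1)\eta\le2x$ for $0\le j\le n+1$. For $j\le n$ let $f_j=f_{a_j,\eta}$, so that $\min(\ell,x)\le f_j(\ell)\le\min(\ell,2x)$.

Put $F_t=\EE_0f_0(\ell_t)$. We claim that $F_k\ge x/64$. Suppose not. Since $F_1\ge x$, there is a last $T<k$ with $F_T\ge x/32$. Define
\[
\gamma_j=\frac1x\sum_{t=T}^{k-1}G_t(f_j),\qquad
\rho_j=\sum_{t=T}^{k-1}\Delta_t\,\PP_0(x\le\ell_t\le a_j).
\]
By~\eqref{eq:bal},
\begin{equation}\label{eq:g0}
\gamma_0>\frac1{64},\qquad \sum_{t=T}^{k-1}\tilde G_t(f_j)\le x(\gamma_j+2).
\end{equation}

We first bound $\gamma_j$ by $\rho_{j+1}$. Suppose that the segment from $\ell_t$ to $\ell_t^+$ meets $[a_j,a_j+\eta]$. By~\eqref{eq:r1}, $\ell_t\le2x/q_*$. By~\eqref{eq:r1} and~\eqref{eq:p}, $|\ell_t^+-\ell_t|\le2xp/q_*^2$, which is at most $\eta$ if $\delta\le q_*^2/12$. Hence $x\le\ell_t\le a_{j+1}$. On every other segment $f_j$ is affine. As $|f_j''|\le1/\eta$, Taylor's formula and~\eqref{eq:r2} give
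\[
G_t(f_j)\le\frac{2x^2p^2}{\eta}\,\Delta_t\,\PP_0(x\le\ell_t\le a_{j+1}).
\]
Therefore
\begin{equation}\label{eq:gr}
\gamma_j\le Cnp^2\rho_{j+1}\qquad(0\le j\le n).
\end{equation}

Next we bound $\rho_j$ by $\gamma_j$, for $j\le n$. Give index $t$ the weight $\Delta_t$. Each interval $[\underline t,t]$ with $t\le k$ has weight at most $CM$. The indices $t\in[T,k-1]$ with $\underline t\le T$ all lie in the interval belonging to the largest of them. They contribute at most $CM$ to $\rho_j$.

For the remaining indices, $F_{\underline t}<x/32$, so Lemma~\ref{le:forget} applies with $a=a_j$ if $\delta^2\le c_0$. Let $N$ count the crossings of $[a_j,a_j+\eta]$ in $[T,k]$, as in Lemma~\ref{le:cross}. Summing over these indices, we have on every sample path
\[
\sum_t\Delta_t\mathbf 1_{\mathcal C_t}\le CMN.
\]
To see this, select the largest $t$ for which $\mathcal C_t$ occurs, then the largest such index below $\underline t$, and so on. The selected intervals $[\underline t,t]$ are disjoint, each contains a crossing, and together they cover every index that contributes to the sum.

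Combining Lemmas~\ref{le:cross} and~\ref{le:forget} with~\eqref{eq:g0}, we obtain
\begin{equation}\label{eq:rg}
\rho_j\le CM+CM\,\frac{x(1+\gamma_j)}{\eta}+CSe^{-cn^2/\delta^2}\le CMn(1+\gamma_j).
\end{equation}
The last step holds for small $\delta$, because $S\le2^nM$.

Since $n^2p^2M=\delta^2$ and $\rho_{n+1}\le S$, inequalities~\eqref{eq:gr} and~\eqref{eq:rg} give, with $\vartheta=C\delta^2$,
\[
\gamma_j\le\vartheta(1+\gamma_{j+1})\quad(0\le j<n),\qquad \gamma_n\le\vartheta2^n.
\]
Fix $\delta$ so small that also $\vartheta\le1/192$. Then
\[
\gamma_0\le\vartheta+\cdots+\vartheta^n+\vartheta(2\vartheta)^n\le3\vartheta\le1/64,
\]
contrary to~\eqref{eq:g0}. This proves the claim, and~\eqref{eq:pe} gives $\PP_e^k\ge c\,u_0(p)$. Exchanging the hypotheses gives $\PP_e^k\ge c\,u_1(p)$. Finally, use~\eqref{eq:dbl}.
\end{IEEEproof}

If the $q_k$ are bounded away from $1/2$ and $m_k$ increases to infinity, then $W_k$ and $M_k$ are $\Theta(m_k)$, and $S_k=\Theta(k)$. This gives the following rates.

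\begin{Cor}\label{co:win}
Suppose that the $q_k$ are bounded away from $0$ and $1/2$, and that $m_k$ is nondecreasing and unbounded.
\begin{itemize}
\item[(i)] For polynomial tails and large $k$,
\[
c\bigl(m_k\log^2(ek/m_k)\bigr)^{-1/(2\alpha)}\le\PP_e^k\le Cm_k^{-1/(2\alpha)}.
\]
In particular, $\PP_e^k=\Theta(k^{-1/(2\alpha)})$ if and only if $m_k=\Theta(k)$.
\item[(ii)] For Gaussian signals and $m_k=\Theta(k^\sigma)$ with $0<\sigma\le1$, we have $\PP_e^k=\Theta\bigl(e^{-\mu\sqrt{\sigma\log k}}\bigr)$.
\end{itemize}
\end{Cor}

\subsection{Full Memory}
With full memory, $W_k=M_k=S_k$, and the two bounds of Theorem~\ref{th:main} match.

\begin{Cor}
Suppose that $m_k=k-1$. Then $\PP_e^k=\Theta(u(S_k^{-1/2}))$. In particular, $\PP_e^k\to0$ if and only if $\sum_k(1-2q_k)^2=\infty$.
\end{Cor}

For example, let $1-2q_k=\Theta(k^{-\zeta})$ and let the tails be polynomial. The error probability is of order $k^{-(1-2\zeta)/(2\alpha)}$ if $0\le\zeta<1/2$, and of order $(\log k)^{-1/(2\alpha)}$ if $\zeta=1/2$. Learning fails if $\zeta>1/2$. The condition of~\cite[Theorem~7]{ZCPM} rules out only $\zeta>1$. We can also identify the constant.

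\begin{Theorem}\label{th:exact}
Suppose that $m_k=k-1$, $S_k\to\infty$, and $g_j(x)\sim A_jx^{\alpha_j}$ for $j=0,1$. Then
\[
\PP_e^k\sim\sum_{j=0,1}\pi_j\,\frac{(2\alpha_j^2A_j^2S_k)^{-1/(2\alpha_j)}}{\Gamma\bigl(1+1/(2\alpha_j)\bigr)}.
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

Take signals on $[0,1]$ with densities $2(1-s)$ and $2s$, and a constant $q\in(0,1/2)$. Then $\alpha_j=1$ and $A_j=2$, so
\[
\PP_e^k\sim\frac{\sqrt{q(1-q)}}{(1-2q)\sqrt{2\pi k}}.
\]

We end with herding. Let $\mathcal H$ be the event that all but finitely many decisions are correct. Zhang \emph{et al.}~\cite[Theorems~9 and~11]{ZCPM} show that $\PP(\mathcal H)=0$ if $q_k\to1/2$ fast enough. For all the tails they consider, and for Gaussian signals, any fixed amount of flipping already has this effect.

\begin{Theorem}\label{th:herd}
Suppose that $m_k=k-1$.
\begin{itemize}
\item[(i)] If $g_j(x)=O(x)$ as $x\to0$, then $\PP_j(\mathcal H)=0$.
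\item[(ii)] If the tails are polynomial with $\alpha_0=\alpha_1<1$, and the $q_k$ are bounded away from $1/2$, then $\PP(\mathcal H)=1$.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
(i) Take $j=0$. For $\ell\le1$, condition~\eqref{eq:T} gives
\[
\PP_0(L>1/\ell)=\EE_1[1/L;\,L>1/\ell]\ge\ell g_0(\ell)/(2\Lambda)\ge c\,g_0(\ell)^2.
\]
The bound $\PP_0(L>1/\ell)\ge c\,g_0(\ell)^2$ extends to $\ell>1$ by monotonicity. By L\'evy's conditional Borel--Cantelli lemma, $\sum_tg_0(\ell_t)^2<\infty$ holds $\PP_0$-almost surely on $\mathcal H$.

Put $r_t=\ell_{t+1}/\ell_t$. Where this series converges, \eqref{eq:r1}--\eqref{eq:p} show that $\sum(r_t-1)^2<\infty$ and that the martingale $\sum(r_t-1)$ has finite predictable variation. Hence $\sum\log r_t$ converges almost surely there, and $\ell_t$ has a positive limit. This contradicts $g_0(\ell_t)\to0$, so $\PP_0(\mathcal H)=0$.

(ii) Write $w_t=w(b_t)$. By~\eqref{eq:p} and its mirror image, the conditional probability given $D_t$ that $d_t$ opposes the publicly favored hypothesis is at most $Cw_t^{1+\alpha}$. Put $a=n^{-1/(2\alpha)}$, so that $\EE w_n\le Ca$ by Theorem~\ref{th:main}. Lemma~\ref{le:occ} gives
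\[
\sum_{t=n}^{2n-1}\EE w_t^{1+\alpha}\le na^{1+\alpha}+Ca\sum_{i\ge0}(2^ia)^{-\alpha}\le Ca^{1-\alpha}.
\]
This is summable over $n=1,2,4,\ldots$. So, almost surely, only finitely many nodes oppose the public belief. Since $\EE w_t\to0$, the martingale $b_t$ tends to $\theta$ almost surely, and the claim follows.
\end{IEEEproof}

\section{Concluding Remarks}
The two kinds of failure place very different demands on myopic nodes. With polynomial tails and fixed channels, erasure gives the rate $k^{-1/\alpha}$, and logarithmic memory attains it. Flipping halves the exponent, and even this slower rate requires linear memory. With memory of order $k^\sigma$, the exponent under flipping is $\sigma/(2\alpha)$.

Some questions remain. For sublinear windows, the bounds in Corollary~\ref{co:win}(i) differ by the factor $\log^{1/\alpha}(ek/m_k)$, and we have not determined the correct power of the logarithm. We have not treated $q_k\to0$, or failure probabilities that depend on the decision. Our lower bounds concern the myopic strategy, and jointly designed tests may be faster.

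\appendices
\section{Proof of Lemma~\ref{le:cross}}
The argument is a discrete form of the idea in~\cite{LZ}. Work under $\PP_0$ with $(Z_t,Z_t^+)=(\ell_t,\ell_t^+)$, or under $\PP_1$ with the reciprocals. Write $E$ for the corresponding expectation. By~\eqref{eq:fb},
\[
Z_t=E[Z_t^+\mid D_t],\qquad Z_{t+1}=E[Z_t^+\mid D_{t+1}].
\]
Let $I$ be an interval of length $h$, and let $\psi$ be convex, $C^1$, and piecewise $C^2$, with $\psi''\ge h^{-2}$ on $I$. We show that the number $N$ of crossings of $I$ by $Z$ satisfies
\begin{equation}\label{eq:cr}
EN\le C\sum_{t=T}^{k-1}e_t,\qquad e_t=2E\psi(Z_t^+)-E\psi(Z_t)-E\psi(Z_{t+1}).
\end{equation}

For a function $\varphi$, put $B_\varphi(z',z)=\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)$. This is the integral of $\varphi''(v)|z'-v|$ over the segment between $z$ and $z'$. The two martingale identities give
\[
e_t=EB_\psi(Z_t^+,Z_t)+EB_\psi(Z_t^+,Z_{t+1}).
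\]
Choose a $C^2$ function $\phi$ with values in $[0,1]$, equal to $0$ to the left of $I$ and to $1$ to its right, with $|\phi''|+|(\phi^2)''|\le Ch^{-2}$. Then $|B_\phi|\le CB_\psi$, and
\[
(\phi(z')-\phi(z))^2=B_{\phi^2}(z',z)-2\phi(z)B_\phi(z',z)\le CB_\psi(z',z).
\]
We have the decomposition $\phi(Z_{t+1})-\phi(Z_t)=\xi_t-\tilde\xi_t+\zeta_t$, where
\begin{align*}
\xi_t&=\phi(Z_t^+)-E[\phi(Z_t^+)\mid D_t],\\
\tilde\xi_t&=\phi(Z_t^+)-E[\phi(Z_t^+)\mid D_{t+1}],\\
\zeta_t&=E[B_\phi(Z_t^+,Z_t)\mid D_t]-E[B_\phi(Z_t^+,Z_{t+1})\mid D_{t+1}].
\end{align*}
Conditional means minimize mean square error, so the preceding bounds give $E\xi_t^2+E\tilde\xi_t^2+E|\zeta_t|\le Ce_t$. By the Markov property, the $\xi_t$ are martingale differences in forward time, and the $\tilde\xi_t$ are martingale differences in reversed time.

Over a crossing, $\phi(Z)$ changes by $1$. So one of the sums of $\xi_t$, $\tilde\xi_t$, or $\zeta_t$ over that crossing has absolute value at least $1/3$. At most $3\sum|\zeta_t|$ crossings are of the third kind.

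For the first kind, mark the successive times at which the martingale $\sum\xi_t$ is at distance at least $1/6$ from its value at the previous mark, starting from time $T$. A crossing $[t_1,t_2]$ of this kind has a mark in $(t_1,t_2]$. By orthogonality of martingale increments between stopping times, the expected number of marks is at most $36\sum E\xi_t^2$. The same argument in reversed time handles the second kind. This proves~\eqref{eq:cr}.

Let $f=f_{a,\eta}$. Under $\PP_0$, take $I=[a,a+\eta]$ and $\psi=-f/\eta$. Then $e_t=(G_t(f)+\tilde G_t(f))/\eta$.

Under $\PP_1$, take $I=[1/(a+\eta),1/a]$ and $\psi(z)=-(4a/\eta)zf(1/z)$. This function is convex, and on $I$ we have $\psi''(z)=4a/(\eta^2z^3)\ge4a^4/\eta^2\ge h^{-2}$. Any posterior odds $\ell$ satisfy $\EE_1[f(\ell)/\ell]=(\pi_0/\pi_1)\EE_0f(\ell)$. Hence $e_t=(4a\pi_0/(\eta\pi_1))(G_t(f)+\tilde G_t(f))$. The two instances of~\eqref{eq:cr} prove the lemma.

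\section{Proof of Lemma~\ref{le:forget}}
Put $s=\underline t$. Let $\mathbb Q$ be the law of a string $(y_s,\ldots,y_{t-1})$ of independent bits with means $q_i$. This is the law that $D_t$ would have if all decisions in the window were $0$. Define
\[
\chi_i=\frac{(1-2q_i)(y_i-q_i)}{q_i(1-q_i)}.
\]
Under $\mathbb Q$, this variable has mean $0$ and variance $\Delta_i$, and $|\chi_i|\le\sqrt{\Delta_i/q_*}$.

Condition on $D_s=h$. The string then determines $D_i$ and $\ell_i$ for $s\le i\le t$. Its law under $\PP_j(\cdot\mid h)$ has density $\prod_{i=s}^{t-1}(1+p_{j,i}\chi_i)$ with respect to $\mathbb Q$. Here $p_{j,i}=\PP_j(d_i=1\mid D_i)$ depends only on $h$ and the earlier bits.

Let $K_h$ be the set of strings for which $\ell_i<a+\eta$ for all $s\le i\le t$. On $K_h$ we have $p_{j,i}\le p$, by~\eqref{eq:p}. So the true density agrees on $K_h$ with the probability density
\[
Z_j=\prod_{i=s}^{t-1}\bigl(1+\min(p_{j,i},p)\chi_i\bigr).
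\]
If $c_0$ is small, then $\log Z_j$ is within $p^2M/q_*\le1/10$ of the $\mathbb Q$-martingale $\sum_i\min(p_{j,i},p)\chi_i$. The Azuma--Hoeffding inequality gives
\[
\mathbb Q(Z_j\notin[1/2,2])\le2e^{-q_*/(8p^2M)}.
\]
Also $\EE_{\mathbb Q}Z_j^2\le e^{p^2M}$. By the Cauchy--Schwarz inequality, there is a number $\tau=Ce^{-c/(p^2M)}$ such that, for all $h$,
\[
\mathbb Q(Z_0<1/2)\le\tau,\qquad \EE_{\mathbb Q}[Z_1;\,Z_1>2]\le\tau.
\]

The event $B=\{x\le\ell_t\le a\}$ is a set of strings that does not depend on $h$, because $\ell_t$ is a function of $D_t$ alone. If $h$ is such that $\ell_s\le x$, then $K_h^c\subset\mathcal C_t$. Since $\EE_{\mathbb Q}[Z_0;K_h^c]=\PP_0(K_h^c\mid h)$, for these $h$ we have
\[
\mathbb Q(B)\le\tau+2\EE_{\mathbb Q}[Z_0;B]\le\tau+2\PP_0(B\mid h)+2\PP_0(\mathcal C_t\mid h).
\]
The hypothesis on $\ell_s$ implies $\PP_0(\ell_s\le x)\ge1/2$. Averaging over these $h$ gives
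\begin{equation}\label{eq:Q}
\mathbb Q(B)\le\tau+4\PP_0(B)+4\PP_0(\mathcal C_t).
\end{equation}

On $B\setminus\mathcal C_t$, the string lies in $K_h$ and $\ell_s\le2x$. Hence
\[
\PP_1(B\setminus\mathcal C_t)\le\PP_1(\ell_s\le2x)\,(2\mathbb Q(B)+\tau).
\]
Moreover, $(\pi_1/\pi_0)\PP_1(\ell_s\le2x)=\EE_0[\ell_s;\ell_s\le2x]\le x/16$. Using~\eqref{eq:Q}, we conclude that
\[
x\PP_0(B)\le\frac{\pi_1}{\pi_0}\PP_1(B)\le\frac{\pi_1}{\pi_0}\PP_1(\mathcal C_t)+\frac x{16}\bigl(8\PP_0(B)+8\PP_0(\mathcal C_t)+3\tau\bigr).
\]
Moving $x\PP_0(B)/2$ to the left proves the lemma.

\section{Proof of Theorem~\ref{th:exact}}
Define
\[
x_j=(2\alpha_j^2A_j^2S_k)^{-1/(2\alpha_j)},\qquad \kappa_j=\frac1{\Gamma(1+1/(2\alpha_j))},\qquad \Psi_k=\sum_{j=0,1}\pi_j\kappa_jx_j.
\]
We must show that $\PP_e^k\sim\Psi_k$.

\emph{Step 1: the odds under $H_0$.} Put $\nu=1/(2\alpha_0)$ and
\[
V(s,z)=\frac z{\Gamma(\nu)}\int_0^{z^{-2\alpha_0}/s}v^{\nu-1}e^{-v}\,dv\qquad(s,z>0).
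\]
This is the mean of a constant-elasticity-of-variance diffusion, a classical strict local martingale (cf.~\cite{EM}). We need only the following identity, which follows by differentiation:
\[
\partial_sV=\nu^2z^{2+2\alpha_0}\partial_z^2V=-J,\qquad J(s,z)=\frac{s^{-1-\nu}}{\Gamma(\nu)}\exp(-z^{-2\alpha_0}/s).
\]
Thus $V(s,\cdot)$ is concave, is at most $z$, and increases to $\kappa_0s^{-\nu}$. Also $V(s,z)\to z$ as $s\to0$. Fix $\eta>0$. For $\eta\le s\le1+\eta$, the function $J$ is bounded and is Lipschitz in $(s,\log z)$.

For $t\le k$, put $z_t=\ell_t/x_0$, $h_t=\Delta_t/S_k$, and $s_t=\eta+1-S_t/S_k$. Write $z_{t+1}=rz_t$. By~\eqref{eq:r2} and~\eqref{eq:p},
\[
\EE_0[(r-1)^2\mid D_t]=\Delta_tA_0^2\ell_t^{2\alpha_0}\varphi_t=2\nu^2z_t^{2\alpha_0}h_t\varphi_t,
\]
where $\varphi_t$ is uniformly bounded. Both $\varphi_t$ and $r$ tend to $1$ as $\ell_t\to0$, uniformly in $t$. Taylor's formula gives, for some $\tilde r$ between $1$ and $r$,
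\begin{align*}
V(s_{t+1},z_t)-V(s_t,z_t)&=h_tJ(s_t,z_t)+O(h_t^2),\\
\EE_0[V(s_{t+1},z_{t+1})-V(s_{t+1},z_t)\mid D_t]
&=-\frac{\EE_0[J(s_{t+1},\tilde rz_t)\,\tilde r^{-2-2\alpha_0}(r-1)^2\mid D_t]}{2\nu^2z_t^{2\alpha_0}}.
\end{align*}
The leading terms cancel. Since $q_*\le r\le1/q_*$, the conditional drift of $V(s_t,z_t)$ is at most $h_t(\varepsilon(\ell_t)+Ch_t)$ in absolute value. Here $\varepsilon$ is a bounded function, independent of $t$ and $k$, with $\varepsilon(0+)=0$.

By Theorem~\ref{th:main} and~\eqref{eq:pe}, $\ell_t\to0$ in $\PP_0$-probability, so $\EE_0\varepsilon(\ell_t)\to0$. Since $\sum_{t<k}h_t\le1$ and $\max_th_t\to0$, the total expected drift vanishes as $k\to\infty$. As $z_1\to\infty$ and $s_1\to1+\eta$, we obtain
\[
\EE_0V(\eta,z_k)\to\kappa_0(1+\eta)^{-\nu}.
\]
For every $K>0$,
\[
\frac{V(\eta,K)}K\min(z,K)\le V(\eta,z)\le\min(z,\kappa_0\eta^{-\nu}).
\]
Letting $\eta\to0$ yields
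\begin{equation}\label{eq:lim}
\limsup_{k}\EE_0\min(z_k,K)\le\kappa_0\ \text{ for all }K,\qquad
\lim_{K\to\infty}\liminf_k\EE_0\min(z_k,K)=\kappa_0.
\end{equation}
In particular, $z_k$ is tight. The same statements hold under $\PP_1$ for $1/(\ell_kx_1)$, with $\kappa_1$ in place of $\kappa_0$.

\emph{Step 2: combining the hypotheses.} Put $\bar x_k=\max(x_0,x_1)$, $y=K\bar x_k$, and $I_k(K)=\EE\min(w(b_k),y)$. For $y\le1$, Bayes' rule gives
\[
\pi_0\EE_0\min(\ell_k,y)+\pi_1\EE_1\min(1/\ell_k,y)=\EE\min\bigl((1+y)w(b_k),y\bigr)\sim I_k(K).
\]
The ratio $\bar x_k/x_j$ is either bounded or tends to infinity. In the first case, the $j$th term on the left is at most $(1+o(1))\pi_j\kappa_jx_j$, by~\eqref{eq:lim}. In the second case it is $o(\bar x_k)$, by tightness. For a lower bound, replace $y$ by $Kx_j$ in the $j$th term. It follows that
\begin{equation}\label{eq:I}
\limsup_k\frac{I_k(K)}{\Psi_k}\le1\ \text{ for all }K,\qquad \lim_{K\to\infty}\liminf_k\frac{I_k(K)}{\Psi_k}=1.
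\end{equation}

\emph{Step 3: removing the truncation.} For $y\le1/2$, concavity of $R$ gives
\[
R(b)\ge\frac{\min(R(y),R(1-y))}{y}\,\min(w(b),y).
\]
By Lemma~\ref{le:R}, the fraction tends to $1$ as $y\to0$. Hence $\PP_e^k\ge(1-o(1))I_k(K)$, and~\eqref{eq:I} gives $\liminf_k\PP_e^k/\Psi_k\ge1$.

For the reverse inequality, fix $\epsilon\in(0,1)$, and let $k'$ be the last index with $S_{k'}\le(1-\epsilon)S_k$. The $\Delta_t$ are bounded, so $S_{k'}\sim(1-\epsilon)S_k$. Given $D_{k'}$, the nodes from $k'$ onward form a full-memory network with prior $b_{k'}$. The upper bound of Theorem~\ref{th:main} is uniform in the prior. So, for some $K$ depending on $\epsilon$ but not on $k$,
\[
\EE[w(b_k)\mid D_{k'}]\le C\,u\bigl((\epsilon S_k)^{-1/2}\bigr)\le K\bar x_{k'}.
\]
By Jensen's inequality, the left side is also at most $w(b_{k'})$. Therefore
\[
\PP_e^k\le I_{k'}(K)\le(1+o(1))\Psi_{k'}\le(1+o(1))(1-\epsilon)^{-1/(2\min_j\alpha_j)}\Psi_k.
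\]
Letting $\epsilon\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{ZCPM} Z.~Zhang, E.~K.~P.~Chong, A.~Pezeshki, and W.~Moran, ``Hypothesis testing in feedforward networks with broadcast failures,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~7, 2013; arXiv:1211.4518.
\bibitem{SS} L.~Smith and P.~S{\o}rensen, ``Pathological outcomes of observational learning,'' \emph{Econometrica}, vol.~68, pp.~371--398, 2000.
\bibitem{ADLO} D.~Acemoglu, M.~A.~Dahleh, I.~Lobel, and A.~Ozdaglar, ``Bayesian learning in social networks,'' \emph{Rev. Econ. Stud.}, vol.~78, pp.~1201--1236, 2011.
\bibitem{LADO} I.~Lobel, D.~Acemoglu, M.~A.~Dahleh, and A.~Ozdaglar, ``Rate of convergence of learning in social networks,'' in \emph{Proc. American Control Conf.}, 2009.
\bibitem{HMT} W.~Hann-Caruthers, V.~V.~Martynov, and O.~Tamuz, ``The speed of sequential asymptotic learning,'' \emph{J. Econ. Theory}, vol.~173, 2018; arXiv:1707.02689.
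\bibitem{RV} D.~Rosenberg and N.~Vieille, ``On the efficiency of social learning,'' \emph{Econometrica}, vol.~87, 2019.
\bibitem{Vives} X.~Vives, ``How fast do rational agents learn?'' \emph{Rev. Econ. Stud.}, vol.~60, pp.~329--347, 1993.
\bibitem{LSB} T.~N.~Le, V.~G.~Subramanian, and R.~A.~Berry, ``Information cascades with noise,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~3, 2017.
\bibitem{Zhao} Z.~Zhao, ``Social learning against garbling,'' arXiv:2608.16599, 2026.
\bibitem{LZ} T.~J.~Lyons and W.~Zheng, ``A crossing estimate for the canonical process on a Dirichlet space and a tightness result,'' \emph{Ast\'erisque}, no.~157--158, 1988.
\bibitem{EM} D.~C.~Emanuel and J.~D.~MacBeth, ``Further results on the constant elasticity of variance call option pricing model,'' \emph{J. Financ. Quant. Anal.}, vol.~17, 1982.
\end{thebibliography}
\end{document}
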